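\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\uq}{\underline{q}}
\newcommand{\up}{\underline{p}}
\newcommand{\CARE}{\texttt{CARE}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Stability of Constrained Attack-Resilient Estimation:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan, Kim, Hovakimyan and Voulgaris state that the errors of their constrained
attack-resilient estimator (\CARE) are practically exponentially stable in mean
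square. They assume bounded system matrices and attack gain, and uniform upper
and lower bounds on the process noise covariance and the computed state
covariance. Under these bounds we give a short pathwise proof that the conclusion
holds if and only if the bias introduced by the state projection is bounded in
mean square. This proves their theorem under its literal hypotheses: independent
Gaussian noise, a deterministic attack, and constraints that hold almost surely.
However, these three hypotheses together admit only trivial state constraints, and
a two-dimensional example shows that the statement is false if any one of them is
dropped. The bias condition does hold for feasible trajectories under fixed
two-sided constraints. If the covariance is left unprojected, the same proof gives
stability for feasible trajectories under the same bounds, with no bias condition.
\end{abstract}

\section{Introduction}
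An estimator in a cyber-physical system may have to track the state while an
attacker injects an unknown input. Physical limits restrict both signals, so it is
natural to project their estimates onto the admissible sets. The algorithm \CARE{}
of Wan, Kim, Hovakimyan and Voulgaris~\cite{care} does this after each step of an
unknown-input filter. Its main guarantee, the stability theorem
in~\cite[Section~4.2]{care}, is the subject of this paper.

\paragraph{Related work}
The underlying filter comes from~\cite{kitanidis,gillijns,yong}, and the projection
formulas from~\cite{simon}. The only proofs of the stability theorem that we know
are in~\cite{care} and in its earlier version~\cite[Theorem~2]{cdc}. The argument
in~\cite{care} represents the projection by an unknown matrix, expands a Lyapunov
function into six terms, discards the cross terms, and treats the rest with the
matrix inversion lemma and bounds on the gains.

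Our tools are classical. Measuring the error by the inverse covariance goes back
to Deyst and Price~\cite{deyst}. Obtaining a contraction from a lower bound on the
process noise is standard; see Reif et al.~\cite{reif}. Majda and
Tong~\cite{majda} use the dissipation of this quantity for filters with random
coefficients. Pathwise bounds for Kalman filters appear in set-membership
estimation~\cite{bertsekas} and in Haring and Johansen~\cite{haring}. Rawlings,
Quah and M\"uller~\cite{rawlings} analyze the unconstrained filter through its
least-squares problem, and handle singular priors with the extended-valued
quadratic form used below.

Nonexpansiveness of the inverse-covariance projection is a familiar device in
constrained recursive least squares~\cite{goodwin}. Hu et al.~\cite{hu} give a
Lyapunov analysis of a projected consensus filter. Gupta and
Hauser~\cite[Section~4.1]{gupta} already leave active inequality constraints out of
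the covariance update, so that modification is not ours.

\paragraph{Contributions}
All positive results use the bounds in Assumption~\ref{as}.
\textit{i)} We bound both errors of \CARE{} explicitly in terms of the projection
bias (Theorem~\ref{main}). The proof applies three one-line inequalities along each
sample path. It needs no independence, no bound on the state gain and no lemma
of~\cite{care}.
\textit{ii)} We deduce the theorem of~\cite{care} under its literal hypotheses and
in three further settings. When the computed covariance is bounded below, our bias
condition is also necessary (Corollary~\ref{cases}).
\textit{iii)} With the covariance left unprojected, we obtain stability for feasible
trajectories with no bias condition (Theorem~\ref{variant}).
\textit{iv)} We show that the literal hypotheses exclude every nontrivial state
constraint, and that \CARE{} can diverge once they are relaxed to admit one
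(Proposition~\ref{counter}). We therefore do not prove the theorem for unmodified
\CARE{} under arbitrary nontrivial constraints: that statement is false.

\paragraph{Paper organization}
Section~\ref{pre} fixes the model, and Section~\ref{alg} recalls the algorithm and
derives its error equations. The proof is in Section~\ref{stab} and the
counterexample in Section~\ref{ex}. Section~\ref{concl} concludes.

\section{Preliminaries}\label{pre}

\paragraph{Notations}
Norms are Euclidean or induced, and symmetric matrices are ordered by
semidefiniteness. The $i$th entry of $z$ is $z(i)$. An estimate $\hat z$ of $z$ has
error $\tilde z=z-\hat z$. For $S\ge0$ put
\[
 J(z,S)=\sup_{\ell}\,\bigl(2\ell^\top z-\ell^\top S\ell\bigr)\in[0,\infty].
\]
If $S>0$, then $J(z,S)=z^\top S^{-1}z$. The supremum lets us treat singular
covariances as well.

\paragraph{Problem formulation}
The system is
\begin{equation}\label{sys}
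 x_{k+1}=A_kx_k+B_ku_k+G_kd_k+w_k,\qquad y_k=C_kx_k+v_k,
\end{equation}
with $x_k\in\mathbb R^m$, $y_k\in\mathbb R^{n_y}$, an unknown attack
$d_k\in\mathbb R^{n_d}$, and $\rank(C_kG_{k-1})=n_d$. The known input $u_k$ may
depend on the measurements up to time $k$. The noises have mean zero and covariances
$Q_k$ and $R_k>0$, and $\E\|\tilde x_0\|^2<\infty$. The constraints are
\[
 \cA_kd_k\le b_k,\qquad \cB_kx_k\le c_k,
\]
and both define nonempty sets. The true attack is always assumed to satisfy its
constraint. The model of~\cite{care} has three further hypotheses, which we invoke
only where stated:
\begin{enumerate}
\item[(H1)] the noises are Gaussian;
\item[(H2)] the attack is deterministic;
\item[(H3)] the true state satisfies its constraint almost surely.
\end{enumerate}
By the \emph{literal hypotheses} we mean (H1)--(H3) with $x_0$ and all the noise
vectors mutually independent. This is the usual reading of the uncorrelated
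Gaussian model in~\cite{care}.

\paragraph{Problem statement}
The errors are \emph{practically exponentially stable in mean square} if there are
constants, with $b_x,b_d>0$, such that for all $k\ge0$
\begin{equation}\label{pes}
 \E\|\tilde x_k\|^2\le a_xe^{-b_xk}\,\E\|\tilde x_0\|^2+c_x,\qquad
 \E\|\tilde d_k\|^2\le a_de^{-b_dk}\,\E\|\tilde d_0\|^2+c_d.
\end{equation}
We ask when \CARE{} satisfies~\eqref{pes}.

\section{Algorithm Design}\label{alg}

\subsection{Algorithm Statement}
We write \CARE{} with a single state gain; Appendix~\ref{app} checks this form
against~\cite[Algorithm~1]{care}. Within step $k$, abbreviate
$A_{k-1},G_{k-1},Q_{k-1},C_k,R_k$ to $A,G,Q,C,R$. Starting from $\hat x_0$ and
$P_0^x\ge0$, the algorithm computes
\begin{align}
 \hat x_k^-&=A\hat x_{k-1}+B_{k-1}u_{k-1},
   & P_k^-&=AP_{k-1}^xA^\top+Q,\label{pred}\\
 \hat d_{k-1}^u&=M_k(y_k-C\hat x_k^-),
   & P_{k-1}^{d,u}&=M_k(CP_k^-C^\top+R)M_k^\top,\label{att}\\
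 \hat x_k^u&=\hat x_k^-+K_k(y_k-C\hat x_k^-),
   & P_k^{x,u}&=(I-K_kC)P_k^-(I-K_kC)^\top+K_kRK_k^\top.\label{upd}
\end{align}
With $\Sigma_k=CP_k^-C^\top+R$, the gains are
\[
 M_k=(G^\top C^\top\Sigma_k^{-1}CG)^{-1}G^\top C^\top\Sigma_k^{-1},\qquad
 K_k=GM_k+L_k(I-CGM_k),
\]
where $L_k$ minimizes the trace of $P_k^{x,u}$. The stability proof uses only the
consequences $M_kCG=I$ and $K_kCG=G$.

When $Q>0$, both $P^{d,u}_{k-1}$ and $P_k^{x,u}$ are positive definite. For the
first, $M_k$ has full row rank. For the second, $\ell^\top P_k^{x,u}\ell=0$ forces
$K_k^\top\ell=0$ and $(I-K_kC)^\top\ell=0$, hence $\ell=0$.

The final estimates $\hat d_{k-1}$ and $\hat x_k$ are the points of the constraint
sets nearest to $\hat d^u_{k-1}$ and $\hat x^u_k$, in the metrics
$J(\cdot,P^{d,u}_{k-1})$ and $J(\cdot,P^{x,u}_k)$ respectively. Let
$\bar\cB_kx=\bar c_k$ be the linearly independent active constraints that determine
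$\hat x_k$. Then
\begin{equation}\label{proj}
\begin{aligned}
 \gamma_k&=P_k^{x,u}\bar\cB_k^\top(\bar\cB_kP_k^{x,u}\bar\cB_k^\top)^{-1},
 &\qquad \bar\Gamma_k&=I-\gamma_k\bar\cB_k,\\
 \hat x_k&=\hat x_k^u-\gamma_k(\bar\cB_k\hat x_k^u-\bar c_k),
 &\qquad P_k^x&=\bar\Gamma_kP_k^{x,u}\bar\Gamma_k^\top.
\end{aligned}
\end{equation}
Terms containing $\gamma_k$ vanish if no constraint is active. Expanding the last
product gives
\[
 P_k^x=P_k^{x,u}-\gamma_k(\bar\cB_kP_k^{x,u}\bar\cB_k^\top)\gamma_k^\top\le P_k^{x,u}.
\]
The active set depends on the data, so the gains and the computed covariances are
random. They need not equal the true error covariances.

\subsection{Error Derivation}
Put $\xi_k=A\tilde x_{k-1}+w_{k-1}$. Since $M_kCG=I$ and $K_kCG=G$, the attack
cancels when~\eqref{sys} is substituted into~\eqref{att} and~\eqref{upd}:
\begin{equation}\label{err}
 \tilde d_{k-1}^u=-M_k(C\xi_k+v_k),\qquad
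 \tilde x_k^u=(I-K_kC)\xi_k-K_kv_k.
\end{equation}
By~\eqref{proj},
\begin{equation}\label{bias}
 \tilde x_k=\bar\Gamma_k\tilde x_k^u+s_k,\qquad
 s_k=\gamma_k(\bar\cB_kx_k-\bar c_k)\quad(k\ge1).
\end{equation}
We call $s_k$ the \emph{projection bias}. It is the part of the error that $P_k^x$
ignores. We also set $s_0=\tilde x_0$.

\section{Stability Analysis}\label{stab}

\begin{assum}\label{as}
There are positive constants such that, almost surely and for all $k$,
\begin{gather*}
 \|A_k\|\le\bar a,\qquad \|C_k\|\le\bar c_y,\qquad \|M_k\|\le\bar m,\qquad
 \uq I\le Q_k\le\bar qI,\qquad R_k\le\bar rI,\\
 P_0^x\le\bar pI,\qquad P_k^{x,u}\le\bar pI.
\end{gather*}
\end{assum}

These bounds all hold in the theorem of~\cite{care}. The constants $\bar q,\bar r$
exist because the noises there are identically distributed, and $\bar p$ can be
enlarged to cover $P_0^x$. That theorem also assumes $\rank\cB_k<m$, a bound on
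$G_k$ and a lower bound on $P_k^{x,u}$, none of which Theorem~\ref{main} needs.

\subsection{The Stability Bound}

\begin{lem}\label{rules}
For $S,S'\ge0$, any matrix $T$ and any $\theta>0$:
\begin{enumerate}
\item[(a)] $J(Tz,TST^\top)\le J(z,S)$;
\item[(b)] $J(z+z',S+S')\le J(z,S)+J(z',S')$;
\item[(c)] $S\le\theta S'$ implies $J(z,S')\le\theta J(z,S)$. In particular,
$S\le\theta I$ implies $\|z\|^2\le\theta J(z,S)$.
\end{enumerate}
Moreover, let $S>0$, and let $\hat z$ be the point of a closed convex set nearest to
$\hat z^u$ in the metric $J(\cdot,S)$. Then
\begin{enumerate}
\item[(d)] $J(z-\hat z,S)\le J(z-\hat z^u,S)$ for every $z$ in that set.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), the left side is the supremum defining the right side, restricted to vectors
$T^\top\ell$. In (b), the supremum of a sum is at most the sum of the suprema.
For (c), use $S'\ge S/\theta$ and replace $\ell$ by $\theta\ell$. For (d), expand
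the square of $(z-\hat z)+(\hat z-\hat z^u)$ and use the optimality condition
$(z-\hat z)^\top S^{-1}(\hat z-\hat z^u)\ge0$.
\end{proof}

\begin{thm}\label{main}
Let Assumption~\ref{as} hold. Put $\lambda=3\bar a^2/\uq$,
$\rho=\lambda\bar p/(1+\lambda\bar p)<1$,
$\bar p_d=\bar m^2\bigl(\bar c_y^2(\bar a^2\bar p+\bar q)+\bar r\bigr)$ and
\[
 \Phi_k=\lambda\sum_{j=0}^{k-1}\rho^{k-1-j}\,\E\|s_j\|^2+\frac{3m+n_y}{1-\rho}.
\]
Then, for all $k\ge1$,
\begin{equation}\label{bound}
 \E\|\tilde x_k\|^2\le2\bar p\,\Phi_k+2\,\E\|s_k\|^2,\qquad
 \E\|\tilde d_{k-1}\|^2\le\bar p_d\,\Phi_k.
\end{equation}
In particular, \eqref{pes} holds with $b_x=b_d=-\ln\rho$ whenever
\begin{equation}\label{cond}
 \bar s:=\sup_{k\ge1}\E\|s_k\|^2<\infty.
\end{equation}
\end{thm}

\begin{proof}
Put $t_k=\tilde x_k-s_k$ and
\[
 V_k=J(t_k,P_k^x),\qquad U_k=J(\xi_k,P_k^-)+J(v_k,R_k),\qquad U_0=0.
\]
Then $V_0=0$, and $t_k=\bar\Gamma_k\tilde x_k^u$ for $k\ge1$.

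\emph{The updates do not increase $J$.} The errors in~\eqref{err} and the vector
$t_k$ are formed by the same linear maps, up to sign, as the matrices
in~\eqref{att}--\eqref{proj}. Hence rules (a) and (b) give
\begin{equation}\label{step1}
 V_k\le J(\tilde x_k^u,P_k^{x,u})\le U_k,\qquad
 J(\tilde d_{k-1}^u,P_{k-1}^{d,u})\le U_k.
\end{equation}

\emph{The prediction contracts $J$.} Since $P^x_{k-1}\le\bar pI$, we have
$(\rho^{-1}-1)AP_{k-1}^xA^\top\le\frac{\uq}{3}I\le\frac13Q$. Splitting $Q$ into
thirds therefore gives
\[
 P_k^-\ \ge\ \rho^{-1}AP_{k-1}^xA^\top+\tfrac{\uq}{3}I+\tfrac13Q,
 \qquad\text{while}\qquad
 \xi_k=At_{k-1}+As_{k-1}+w_{k-1}.
\]
Pair the three matrices with the three vectors. Rules (a)--(c) and
$V_{k-1}\le U_{k-1}$ yield
\begin{equation}\label{step2}
 U_k\le\rho U_{k-1}+\lambda\|s_{k-1}\|^2+3J(w_{k-1},Q)+J(v_k,R).
\end{equation}
The last two terms have expectations $3m$ and $n_y$. Iterating gives
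$\E U_k\le\Phi_k$.

\emph{Euclidean norms.} We have $P_k^x\le\bar pI$ and, by~\eqref{att},
$P_{k-1}^{d,u}\le\bar p_dI$. Rules (c) and (d), with~\eqref{step1}, give
\[
 \|t_k\|^2\le\bar p\,U_k,\qquad
 \|\tilde d_{k-1}\|^2\le\bar p_d\,J(\tilde d_{k-1},P_{k-1}^{d,u})\le\bar p_d\,U_k.
\]
As $\tilde x_k=t_k+s_k$, this proves~\eqref{bound}.

Under~\eqref{cond}, $\Phi_k\le\lambda\rho^{k-1}\E\|\tilde x_0\|^2+c$ with
$c=(3m+n_y+\lambda\bar s)/(1-\rho)$. So~\eqref{pes} holds with
$a_x=2(1+\lambda\bar p)$, $c_x=2\bar pc+2\bar s$, any $a_d\ge0$, and
$c_d=\bar p_d(c+\lambda\E\|\tilde x_0\|^2)$.
\end{proof}

\begin{rem}
The proof gives the sharper attack bound
$\E\|\tilde d_k\|^2\le\bar p_d(\lambda\rho^k\E\|\tilde x_0\|^2+c)$. In the
form~\eqref{pes}, some constant must depend on the initial state error. To see this,
take no constraints, $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
$C=G^\top=[0\ \ 1]$ and $\tilde x_0=(0,N)^\top$. By~\eqref{err}, $\tilde d_0$ does
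not depend on $N$, whereas $\E\tilde d_1=-N$.
\end{rem}

\subsection{Consequences}
Case (i) below is the theorem of~\cite{care} as literally stated. Case (ii) is the
condition under which~\cite{care} derives the formula for $P_k^x$. Case (iii)
takes $P_k^{x,u}$ to be the true second moment, as the notation of~\cite{care} does.

\begin{cor}\label{cases}
Under Assumption~\ref{as}, \CARE{} satisfies~\eqref{cond}, and hence~\eqref{pes}, in
each of the following cases.
\begin{enumerate}
\item[(i)] The literal hypotheses hold.
\item[(ii)] The true state satisfies the active constraints, $\bar\cB_kx_k=\bar c_k$.
\item[(iii)] \textup{(H3)} holds and $P_k^{x,u}=\E[\tilde x_k^u(\tilde x_k^u)^\top]$.
\item[(iv)] $P_k^{x,u}\ge\up I$ with $\up>0$, the matrix $\cB_k=\cB$ is constant, and
$\sup_k\E\|\cB x_k-c_k\|^2<\infty$. The last condition follows from \textup{(H3)} if
the constraints are two-sided and $c_k$ is bounded.
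\end{enumerate}
Conversely, if $P_k^{x,u}\ge\up I$ with $\up>0$, then~\eqref{pes}
implies~\eqref{cond}.
\end{cor}

\begin{proof}
(i) Let $\beta^\top$ be a nonzero row of $\cB_k$, $k\ge1$. Given the past,
$\beta^\top x_k$ is Gaussian with variance $\beta^\top Q_{k-1}\beta>0$. It therefore
violates its constraint with positive probability, contrary to (H3). Hence
$\cB_k=0$ and $s_k=0$.

(ii) Here $s_k=0$ by~\eqref{bias}.

(iii) Since $\bar\cB_k\hat x_k=\bar c_k$, we have $s_k=\gamma_k\bar\cB_k\tilde x_k$.
The matrix $\gamma_k\bar\cB_k$ is an orthogonal projector for the inner product
given by $(P_k^{x,u})^{-1}$. Thus, in all cases,
\begin{equation}\label{orth}
 \|s_k\|^2\le\bar p\,J(s_k,P_k^{x,u})\le\bar p\,J(\tilde x_k,P_k^{x,u}).
\end{equation}
In case (iii), rule (d) gives
$\E\|s_k\|^2\le\bar p\,\E J(\tilde x_k^u,P_k^{x,u})=m\bar p$.

(iv) With $z=\bar\cB_kx_k-\bar c_k$,
\[
 J(s_k,P_k^{x,u})=z^\top(\bar\cB_kP_k^{x,u}\bar\cB_k^\top)^{-1}z
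 \le\up^{-1}\|(\bar\cB_k\bar\cB_k^\top)^{-1}\|\,\|\cB x_k-c_k\|^2.
\]
There are only finitely many possible $\bar\cB_k$, so~\eqref{orth}
gives~\eqref{cond}.

For the converse, \eqref{orth} gives $\|s_k\|^2\le(\bar p/\up)\|\tilde x_k\|^2$.
\end{proof}

The proof of (i) shows that the literal hypotheses leave no state constraint to
project onto. To admit one, we must drop one of (H1)--(H3), and Section~\ref{ex}
shows that \CARE{} can then diverge. Changing one line of the algorithm removes the
difficulty.

\begin{thm}\label{variant}
Modify~\eqref{proj} by setting $P_k^x=P_k^{x,u}$, while still projecting both
estimates. If Assumption~\ref{as} holds for the modified recursion and \textup{(H3)}
holds, then~\eqref{pes} holds, with the constants of Theorem~\ref{main} for
$\bar s=0$.
\end{thm}

\begin{proof}
Repeat the proof of Theorem~\ref{main} with $s_0=\tilde x_0$ and $s_k=0$ for
$k\ge1$, so that $t_k=\tilde x_k$. Only the first inequality of~\eqref{step1} needs
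a new reason. It now reads $J(\tilde x_k,P_k^{x,u})\le J(\tilde x_k^u,P_k^{x,u})$,
which is rule (d).
\end{proof}

The argument is pathwise. Without (H3), the bounds of Theorem~\ref{variant} therefore
remain valid for $\E[\|\tilde x_k\|^2\mathbf 1_F]$ and
$\E[\|\tilde d_k\|^2\mathbf 1_F]$, where $F$ is the event that the true trajectory is
feasible.

\section{Illustrative Example}\label{ex}

\subsection{Setup}
Take $u_k=0$ and
\[
 A=\begin{bmatrix}24&0\\21&3\end{bmatrix},\qquad
 G=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=Q=I,\qquad R=\diag(600,1),
\]
with the constraints $x_k(1)\le x_k(2)$ and $d_k\ge0$. Let $\hat x_0=0$, $P_0^x=I$
and $x_0=(-2N,0)^\top$, where $N\ge30$. The noise vectors are mutually independent,
and each noise sequence is identically distributed. The slack
$\sigma_k=x_k(2)-x_k(1)$ satisfies
\begin{equation}\label{slack}
 \sigma_{k+1}=3\sigma_k+d_k+w_k(2)-w_k(1).
\end{equation}
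We consider three scenarios, each keeping two of (H1)--(H3).
\begin{enumerate}
\item[(S1)] There is no attack, and the noise entries are independent signs, scaled
by $\sqrt{600}$ for $v_k(1)$. Only (H1) is dropped.
\item[(S2)] The noise is Gaussian and $d_k=\max\{0,\,w_k(1)-w_k(2)-3\sigma_k\}$, which
keeps $\sigma_{k+1}\ge0$. Only (H2) is dropped.
\item[(S3)] The noise is Gaussian and there is no attack. Only (H3) is dropped.
\end{enumerate}

\subsection{Results}

\begin{prop}\label{counter}
In each scenario, Assumption~\ref{as} holds, $\rank\cB_k=1<m$, and
$\frac12I\le P_k^{x,u}\le600I$ on every sample path. Nevertheless, with probability
at least $1-804/N^2>0$, the true trajectory is feasible and \CARE{} has
$\|\tilde x_k\|\ge N2^k$ for all $k$. In \textup{(S1)} this probability is one.
Hence~\eqref{pes} fails, even after conditioning on feasibility.
\end{prop}

\begin{proof}
\emph{The filter.} As $L_k$ varies, $K_k$ ranges over all matrices with $K_kG=G$;
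to obtain a given such matrix, take $L_k$ equal to it. So the second column of $K_k$
is $(0,1)^\top$ and the first is an arbitrary $(\kappa,\kappa')^\top$. Put
$\pi=P_k^-(1,1)=576P_{k-1}^x(1,1)+1$. The trace of~\eqref{upd} is
\[
 (1-\kappa)^2\pi+600\kappa^2+\kappa'^2(\pi+600)+1,
\]
which is minimized exactly at $\kappa=\pi/(\pi+600)$, $\kappa'=0$. Therefore
\[
 \hat x_k^u=\begin{bmatrix}24(1-\kappa)\hat x_{k-1}(1)+\kappa y_k(1)\\
 y_k(2)\end{bmatrix},\qquad P_k^{x,u}=\diag(p,1),\qquad p=600\kappa.
\]
Since $\pi\ge1$, we have $\frac12\le p\le600$. It follows that
$I\le\Sigma_k\le\bar\sigma I$ for a constant $\bar\sigma$, so $M_k$ is bounded and
Assumption~\ref{as} holds. If $\hat x_k^u(1)>\hat x_k^u(2)$, the constraint is
active, and~\eqref{proj} gives
\begin{equation}\label{active}
 \hat x_k(1)=\frac{\hat x_k^u(1)+p\,\hat x_k^u(2)}{1+p}\ge\hat x_k^u(2),\qquad
 P_k^x(1,1)=\frac{p}{1+p}\le1.
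\end{equation}

\emph{Divergence.} Let $\Omega$ be the event that, for every $k\ge0$, all entries of
$w_k$ and $v_{k+1}$ have modulus at most $N2^k$. By Chebyshev's inequality, its
complement has probability at most $603N^{-2}\sum_k4^{-k}=804/N^2$. In (S1) the
complement is empty. Put $\delta_k=\hat x_k(1)-x_k(1)$. We show by induction that,
on $\Omega$,
\begin{equation}\label{ind}
 \sigma_k\ge N2^{k+1},\qquad \delta_k\ge\sigma_k/2,\qquad P_k^x(1,1)\le1.
\end{equation}
This is true for $k=0$. Suppose it holds at time $k$. Each entry of $w_k$ and
$v_{k+1}$ then has modulus at most $\sigma_k/2$. So $d_k=0$ in all three scenarios,
and~\eqref{slack} gives $2\sigma_k\le\sigma_{k+1}\le4\sigma_k$. At step $k+1$ we
have $\pi\le577$, so $\kappa\le\frac12$, and
\begin{align*}
 \hat x_{k+1}^u(1)-x_{k+1}(1)
   &=(1-\kappa)\bigl(24\delta_k-w_k(1)\bigr)+\kappa v_{k+1}(1)\ge\tfrac{11}2\sigma_k,\\
 \hat x_{k+1}^u(2)-x_{k+1}(1)
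   &=\sigma_{k+1}+v_{k+1}(2)\le\tfrac92\sigma_k.
\end{align*}
The constraint is therefore active. By~\eqref{active}, $P_{k+1}^x(1,1)\le1$ and
\[
 \delta_{k+1}\ge\sigma_{k+1}+v_{k+1}(2)\ge\sigma_{k+1}-\sigma_k/2\ge\sigma_{k+1}/2.
\]
This proves~\eqref{ind}. On $\Omega$ the trajectory is thus feasible and
$\|\tilde x_k\|\ge\delta_k\ge N2^k$.
\end{proof}

The divergence is not caused by a wrong prior. The induction needs only
$\sigma_0\ge2N$ and $\delta_0\ge\sigma_0/2$, which have positive probability when
$x_0\sim\mathcal N(\hat x_0,P_0^x)$. The cause is that each projection resets the
computed covariance while the true state moves away from the boundary, so the next
gain is too small. For the modified algorithm we still have $P_k^{x,u}\le600I$, and
Theorem~\ref{variant} gives stability in (S1) and (S2).

\begin{rem}
The gap in the argument of~\cite{care} is at the end of the first claim inside its
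stability proof. A contraction inequality is obtained there for $\bar\Gamma_k$. It is
then transferred, by comparing norms, to a different matrix that sends
$\tilde x_k^u$ to $\tilde x_k$. A comparison of norms does not preserve such an
inequality, and the term lost in this step is $s_k$.
\end{rem}

\section{Conclusion}\label{concl}
Under Assumption~\ref{as}, the stability of \CARE{} reduces to two facts. The updates
do not increase the normalized error, apart from the measurement noise and the
projection bias, and the prediction contracts it. Given also a positive lower bound
on the computed covariance, the errors are practically exponentially stable in mean
square exactly when that bias is bounded in mean square. This covers the literal
theorem of~\cite{care} and feasible trajectories under fixed two-sided constraints,
but it can fail for a single half-space. With the covariance left unprojected,
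Assumption~\ref{as} and feasibility suffice.

\appendix
\section{Agreement with the Original Algorithm}\label{app}
Drop the time indices. Algorithm~1 of~\cite{care} sets
$\hat x^\star=\hat x^-+G\hat d^u$ and $\hat x^u=\hat x^\star+L(y-C\hat x^\star)$.
This is the estimate in~\eqref{upd}, with
\[
 K=(I-LC)GM+L,\qquad I-KC=(I-LC)(I-GMC).
\]
Its attack covariance $(G^\top C^\top\Sigma^{-1}CG)^{-1}$ equals $M\Sigma M^\top$, as
in~\eqref{att}. After its cross covariance $-P^xA^\top C^\top M^\top$ is substituted,
its intermediate covariance becomes
\[
 P^\star=(I-GMC)P^-(I-GMC)^\top+GMRM^\top G^\top.
\]
It then computes
\[
 P^{x,u}=(I-LC)P^\star(I-LC)^\top+(I-LC)GMRL^\top
   +LRM^\top G^\top(I-LC)^\top+LRL^\top.
\]
The terms containing $P^-$ sum to $(I-KC)P^-(I-KC)^\top$, and the others sum to
$KRK^\top$. This is~\eqref{upd}. Finally, its gain is
$L=(P^\star C^\top-GMR)(\tilde R^\star)^\dagger$, where $\dagger$ denotes the
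pseudoinverse and
\[
 \tilde R^\star=CP^\star C^\top+R-CGMR-RM^\top G^\top C^\top.
\]
This $L$ solves the normal equations for minimizing the trace of $P^{x,u}$.

\end{document}
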